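\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Iteration Complexity of\\ Nonconvex Stochastic ADMM with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit three variance reduced versions of the alternating direction method of multipliers (ADMM) for nonconvex problems: the SVRG-ADMM, SAG-ADMM and SAGA-ADMM of Huang, Chen and Lu. We give one short proof that all three reach an $\epsilon$-stationary point in $O(1/\epsilon)$ iterations, under the original assumptions on the problem. The proof constructs no Lyapunov sequence and does not use unbiasedness. It measures whole trajectories in a single norm, in which the triangle inequality bounds every error term by the size of the primal steps. When the constraint matrix is square, we recover the original parameter conditions and iteration counts, apart from SAG and SAGA runs of logarithmic length. When it is not square, an example shows that the original condition must be changed, and we give an explicit condition that can always be met.
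\end{abstract}

\section{Introduction}

Many learning problems minimize an average of so many losses that a full gradient is expensive. Sampling one loss per iteration is cheap, but the resulting noise calls for decreasing stepsizes. Variance reduction restores a constant stepsize by reusing gradients from earlier points, as in SAG \citep{sag}, SVRG \citep{svrg} and SAGA \citep{saga}. When a regularizer is coupled to the loss by a linear constraint, sampled gradients can be used inside ADMM \citep{gabay,ouyang}.

For nonconvex objectives, deterministic ADMM was analyzed by \citet{lipong} and \citet{hong}. \citet{hcl}, referred to below as HCL, combined ADMM with each of the three estimators to solve
\begin{equation}\label{eq:problem}
\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,
\qquad f=\frac1n\sum_{i=1}^n f_i ,
\end{equation}
where the $f_i$ are smooth, $g$ may be nonsmooth, and none of them need be convex. Their main result (Theorems 8, 12 and 16 in the version that treats all three methods) is an iteration complexity of $O(1/\epsilon)$. Each method has its own proof, built on a Lyapunov sequence whose weights solve a backward recursion.

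Several other analyses are available. \citet{zk} obtained the same rate concurrently for SVRG with convex $g$. \citet{hc} and \citet{hch} treated mini-batches and further estimators, using a Lyapunov sequence for each method and assuming bounded gradients. The closest unified analysis is due to \citet{blz}. It covers a class of estimators in linearized ADMM through a stability function with five terms and auxiliary parameters. \citet{zeng} treated inexact updates through a potential with four terms, assuming that the augmented Lagrangian is bounded below.

The extra terms in these functions serve to produce a decrease at every iteration. A complexity bound needs less, namely a single inequality for the whole run, and we prove that inequality directly. Our contributions are as follows.
\begin{itemize}
\item[1)] We prove the $O(1/\epsilon)$ bound for the three methods at once (Theorem~\ref{thm:main}). The estimator enters through one number $K$. There are no correction terms, weight recursions or auxiliary parameters, and no separate descent estimates for epoch boundaries or for bias.
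\item[2)] We give one explicit parameter condition. It does not depend on the number of iterations, and it can be met for every $A$ of full row rank.
\item[3)] We recover the parameter ranges and iteration counts of HCL for square $A$ (Proposition~\ref{prop:compare}), and show that their condition does not suffice for general $A$ (Example~\ref{ex}).
\end{itemize}

The ingredients have precedents. Bounding the accumulated error of an estimator by the accumulated steps, and treating SAG as a reweighted SAGA, are ideas used for proximal gradient methods by \citet{dls}; Lemma~\ref{lem:gain} is an estimate of their kind. Controlling the multiplier through the $x$-update, and the one-step estimate of Lemma~\ref{lem:step}, are standard \citep{lipong,hong}. The telescoping in Lemma~\ref{lem:lower} comes from HCL. Comparing norms of whole trajectories is the small-gain viewpoint of control theory \citep{zames}. Our contribution is to combine these so that the Lyapunov construction becomes unnecessary. All four lemmas are proved here.

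\subsection{Organization}
Section~\ref{sec:methods} describes the methods and bounds their gradient errors. Section~\ref{sec:analysis} states the convergence theorem and compares it with the original statements. Section~\ref{sec:conclusions} concludes. Appendices A--E contain the entire proof of the theorem. Appendix F is needed only for the comparison.

\subsection{Notations}
We use the Euclidean norm for vectors and the operator norm for matrices. The smallest eigenvalue of $AA^T$ is $\sigma$. The extreme eigenvalues of a symmetric matrix $Q\succ0$ are $\phi_{\min}$ and $\phi_{\max}$, and $\|x\|_Q^2=x^TQx$. The symbol $\partial g$ may denote the Fr\'echet or the limiting subdifferential. We use only Fermat's rule: if $y$ minimizes $g+h$ and $h$ is differentiable, then $-\nabla h(y)\in\partial g(y)$.

For a horizon $N\ge1$ and a random sequence $(u_t)$, put
\[
\tn{u_t}=\Big(\sum_{t=1}^{N}\E\|u_t\|^2\Big)^{1/2}.
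\]
Here $t$ is a dummy index, so $\tn{u_{t-1}}$ involves $u_0,\dots,u_{N-1}$. This is an $L^2$ norm, and it obeys the triangle and Cauchy--Schwarz inequalities.

\section{Stochastic ADMM Methods for Nonconvex Optimization}\label{sec:methods}

Fix $\eta,\rho>0$ and $Q\succ0$. Problem \eqref{eq:problem} has the augmented Lagrangian
\[
\cL_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .
\]
Starting from any $(x_0,\lambda_0)$, each method performs, for $t=0,1,\dots$,
\begin{align}
y_{t+1}&\in\argmin_y\ \cL_\rho(x_t,y,\lambda_t),\label{eq:y}\\
x_{t+1}&=\argmin_x\ \langle v_t,x\rangle+\frac\eta2\|x-x_t\|_Q^2+\pi_t(x),\label{eq:x}\\
\lambda_{t+1}&=\lambda_t-\rho\, r_{t+1},\qquad r_{t+1}=Ax_{t+1}+By_{t+1}-c,\label{eq:lambda}
\end{align}
where $\pi_t(x)=\cL_\rho(x,y_{t+1},\lambda_t)-f(x)$ is quadratic in $x$. The gradient estimate is
\[
v_t=w\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(z^t_{i_t})\big)+\frac1n\sum_{i=1}^n\nabla f_i(z_i^t),
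\]
with $i_t$ uniform on $\{1,\dots,n\}$ and independent of the past. The methods differ only in the weight $w$ and the reference points $z_i^t$, which start at $z_i^0=x_0$.

As in HCL, the minimum in \eqref{eq:y} is taken to be attained. Ties are broken by a fixed rule, so each iterate takes finitely many values and all expectations below are finite. The first iterate is deterministic, because $v_0=\nabla f(x_0)$.

\subsection{Nonconvex SVRG-ADMM}
This method takes $w=1$ and works in epochs of length $m$. All reference points equal the first point of the current epoch: $z_i^t=x_{m\lfloor t/m\rfloor}$.

\subsection{Nonconvex SAG-ADMM and SAGA-ADMM}
These methods draw a second uniform index $j_t$, independent of earlier iterations. They set $z_{j_t}^{t+1}=x_t$ and keep the other reference points. SAG-ADMM takes $w=1/n$, and SAGA-ADMM takes $w=1$.

\subsection{Error of the Stochastic Gradients}
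Define the step, the gradient error and the distance to the reference points by
\[
d_t=x_{t+1}-x_t,\qquad e_t=v_t-\nabla f(x_t),\qquad
\delta_t=\Big(\frac1n\sum_{i=1}^n\|x_t-z_i^t\|^2\Big)^{1/2}.
\]
Every quantity will be compared with
\[
D_N=\Big(\sum_{t=0}^N\E\|d_t\|^2\Big)^{1/2},
\]
which bounds both $\tn{d_t}$ and $\tn{d_{t-1}}$.

\begin{table}[ht]
\centering
\caption{The three estimators and their constants.}\label{tab}
\medskip
\begin{tabular}{|l|c|l|c|}
\hline
Method & $w$ & Reference points renewed & $K$\\ \hline
SVRG-ADMM & $1$ & all, every $m$ iterations & $L\sqrt{m(m-1)/2}$\\
SAG-ADMM & $1/n$ & one per iteration & $2nL$\\
SAGA-ADMM & $1$ & one per iteration & $2nL$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:gain}
If every $\nabla f_i$ is $L$-Lipschitz and $K$ is as in Table~\ref{tab}, then for all $N\ge1$,
\[
\tn{e_{t-1}}\le\tn{e_t}\le L\tn{\delta_t}\le KD_N .
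\]
\end{lemma}

The proof is in Appendix~\ref{app:gain}. The main theorem needs no other estimate on $v_t$.

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section we make the four assumptions of HCL.

\begin{assumption}
Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}
\begin{assumption}
The numbers $f^*=\inf f$ and $g^*=\inf g$ are finite.
\end{assumption}
\begin{assumption}
The function $g$ is proper and lower semicontinuous.
\end{assumption}
\begin{assumption}
The rows of $A$ are linearly independent, that is, $\sigma>0$.
\end{assumption}

We also use their notion of stationarity.

\begin{definition}\label{def}
A random triple $(x,y,\lambda)$ is \emph{$\epsilon$-stationary} if each of
\[
\|\nabla f(x)-A^T\lambda\|^2,\qquad \dist\big(B^T\lambda,\partial g(y)\big)^2,\qquad \|Ax+By-c\|^2
\]
has expectation at most $\epsilon$.
\end{definition}

Let $S_t$ be the sum of these three quantities at $(x_t,y_t,\lambda_t)$, and let $\cL_t=\cL_\rho(x_t,y_t,\lambda_t)$. Put $b=\eta\phi_{\max}$, and let $\mu\ge\eta\phi_{\min}$ be the smallest eigenvalue of $\eta Q+\frac\rho2A^TA$. The argument has three steps.
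\begin{itemize}
\item The gradient errors and constraint residuals have norm $O(D_N)$.
\item Hence $\E\cL_t$ falls over the whole run by a multiple of $D_N^2$, up to a constant. It cannot tend to $-\infty$, so $D_N$ is bounded.
\item The other two residuals also have norm $O(D_N)$, so $\sum_t\E S_t$ is finite.
\end{itemize}

\subsection{Convergence Analysis of the Three Methods}

The next three lemmas bound the constraint residual, the change of $\cL_t$ in one step, and $\E\cL_t$ from below. They hold for all $\eta,\rho>0$.

\begin{lemma}\label{lem:dual}
For all $N\ge1$, we have $\rho\sqrt\sigma\,\tn{r_{t+1}}\le(L+2K+2b)D_N$.
\end{lemma}

\begin{lemma}\label{lem:step}
For all $t\ge1$, we have
$\cL_{t+1}-\cL_t\le-(\mu-\frac L2)\|d_t\|^2-\langle e_t,d_t\rangle+\rho\|r_{t+1}\|^2$.
\end{lemma}

\begin{lemma}\label{lem:lower}
We have $\limsup_{t\to\infty}\E\cL_t\ge f^*+g^*$.
\end{lemma}

Their proofs are in Appendices~\ref{app:dual}--\ref{app:lower}.

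\begin{theorem}\label{thm:main}
Run SVRG-ADMM, SAG-ADMM or SAGA-ADMM with parameters satisfying
\begin{equation}\label{eq:Gamma}
\Gamma:=\mu-\frac L2-K-\frac{(L+2K+2b)^2}{\sigma\rho}>0 .
\end{equation}
Set $G=\cL_1+\mu\|d_0\|^2-f^*-g^*$ and
\[
\kappa=(L+K+b)^2+\rho^2\|B^TA\|^2+\frac{(L+2K+2b)^2}{\sigma\rho^2}.
\]
Then
\[
\sum_{t=0}^\infty\E\|d_t\|^2\le\frac G\Gamma,
\qquad
\sum_{t=1}^\infty\E S_t\le C:=S_1+\frac{\kappa G}{\Gamma}.
\]
In particular, if $T\ge C/\epsilon$, the iterate whose index is drawn uniformly from $\{1,\dots,T\}$ is $\epsilon$-stationary. Condition \eqref{eq:Gamma} holds whenever
\begin{equation}\label{eq:choice}
\eta\ge\frac{L+2K}{\phi_{\min}}
\qquad\text{and}\qquad
\rho\ge\frac{20\,\eta\,\phi_{\max}^2}{\sigma\,\phi_{\min}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Neither the parameters nor $C$ depend on $T$ or $\epsilon$, so the iteration complexity is $O(1/\epsilon)$. Summability also gives $S_t\to0$ almost surely and $\min_{t\le T}\E S_t=o(1/T)$. Equality in the second part of \eqref{eq:choice} is the relation between $\eta$ and $\rho$ that HCL recommend, so their recommendation is valid for all large $\rho$.

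\subsection{Relation to the Original Statements}

In this subsection $n\ge2$ for SAG-ADMM and SAGA-ADMM, since for $n=1$ they coincide with SVRG-ADMM. The theorems of HCL assume that the descent coefficients in their Lemmas 6, 10 and 14 have a positive minimum $\gamma$. They state the iteration count
\begin{equation}\label{eq:count}
T=\frac{\max(\kappa_1,\kappa_2,\kappa_3)}{\tau\epsilon}\,(V_1-V^*),
\end{equation}
where
\[
\kappa_1=3(L^2+b^2),\qquad \kappa_2=\frac{5(L^2+b^2)}{\sigma\rho^2},\qquad \kappa_3=\rho^2\|A\|^2\|B\|^2 .
\]
Here $V_1$ is the first value of their Lyapunov sequence, $V^*$ is a lower bound, and $0<\tau\le\gamma$. Appendix~\ref{app:compare} recalls what we need of these definitions.

For fixed $\eta$, their SVRG condition $\gamma>0$ holds for all large $\rho$, because each coefficient equals $\eta\phi_{\min}+\sigma\rho/2-L/2-O(1/\rho)$. This is too weak when $A$ has a kernel.

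\begin{example}\label{ex}
Let $x=(x',x'')\in\mathbb R^2$, $f_i(x)=\frac12(x'')^2$ for all $i$, $g=0$, $A=(1\ \ 0)$, $B=-1$ and $c=0$. Run SVRG-ADMM with $Q=I$ and $\eta=1/3$, from $x_0=(0,1)$ and $\lambda_0=0$. Then $v_t=\nabla f(x_t)$, and for every $\rho$ we get $x_t=(0,(-2)^t)$ and $y_t=\lambda_t=0$. The Lyapunov sequence of HCL is nonnegative, yet $\|\nabla f(x_t)-A^T\lambda_t\|^2=4^t$. So their Theorem 8 fails as printed.
\end{example}

The cause is the inequality $\|Ad\|^2\ge\sigma\|d\|^2$ in their descent lemmas. Under Assumption 4, it holds for all $d$ only if $A$ is square. Our use of $\mu$ avoids it.

Theorem~\ref{thm:main} repairs two further points. First, HCL discard $\E\langle e_t,d_t\rangle$ for the unbiased estimators, although $d_t$ depends on $i_t$. We keep this term. Second, their positive SAG and SAGA weights decrease by at least $5L^2/(\sigma\rho)$ per iteration. For fixed $\eta$ and $\rho$, their condition $\gamma>0$ can therefore hold only for bounded $T$, whereas \eqref{eq:Gamma} does not involve $T$.

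For square $A$, our estimates recover the original conditions and counts.

\begin{proposition}\label{prop:compare}
Let $A$ be square. Assume the parameter conditions of Theorem 8 of HCL, or those of their Theorem 12 or 16 with $T\ge12+5\ln n$.
\begin{itemize}
\item[(a)] We have $\Gamma\ge0.9\gamma>0$, so Theorem~\ref{thm:main} applies.
\item[(b)] If \eqref{eq:count} holds with some $V^*\le\limsup_t\E\cL_t$, then the iterate whose index is drawn uniformly from $\{2,\dots,T+1\}$ is $\epsilon$-stationary.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:compare}. By Lemma~\ref{lem:lower}, part (b) allows $V^*=f^*+g^*$, and hence also the value $f^*+g^*-\|\lambda_0\|^2/(2\rho)$ that HCL derive. For SVRG-ADMM it allows every lower bound of their infinite Lyapunov sequence, which differs from $\E\cL_t$ by $o(1)$ because $\E\|d_t\|^2\to0$.

\begin{remark}
The algorithms of HCL return a uniformly chosen iterate, but their theorems select an index $\hat t\le T$ that minimizes an auxiliary variable. Up to a factor of at most $4$, this variable is
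$\theta_t=\|d_t\|^2+\|d_{t-1}\|^2+\delta_t^2+\delta_{t-1}^2$.
That rule has the same rate. Given the past, $e_t$ is determined by one of $n$ equally likely indices, so \eqref{eq:variance} gives $\|e_t\|^2\le nL^2\delta_t^2$ on every path. By \eqref{eq:difference}, \eqref{eq:resx} and \eqref{eq:resy}, it follows that $S_{t+1}\le C'\theta_t$ for a constant $C'$. Lemma~\ref{lem:gain} and Theorem~\ref{thm:main} give $\sum_{t\ge1}\E\theta_t\le2(1+K^2/L^2)G/\Gamma$. Hence $\E S_{\hat t+1}=O(1/T)$. The index $\hat t+1$ is also the one to which the feasibility estimates of HCL refer.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The $O(1/\epsilon)$ complexity of the three methods follows from one property of their estimators: the gradient errors of a run are at most a constant times its steps, in the $L^2$ norm. Given this property, the unmodified augmented Lagrangian is enough. The same proof applies to any other estimator with $e_0=0$ and $\tn{e_t}\le KD_N$ for all $N$. We have not tried to optimize the dependence on $m$ and $n$.

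\appendix

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

\begin{proof}
The first inequality holds because $e_0=0$. For the second, let $\E_t$ be the expectation given all draws before iteration $t$, and put $\xi=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(z_{i_t}^t)$. Then $e_t=w\xi-\E_t\xi$. Since $0\le w\le1$,
\begin{equation}\label{eq:variance}
\E_t\|e_t\|^2=w^2\,\E_t\|\xi-\E_t\xi\|^2+(1-w)^2\|\E_t\xi\|^2\le\E_t\|\xi\|^2\le L^2\delta_t^2 .
\end{equation}
It remains to bound $\tn{\delta_t}$.

For SVRG, let $k=t\bmod m$. Then $\delta_t^2=\|x_t-x_{t-k}\|^2\le k\sum_{l=t-k}^{t-1}\|d_l\|^2$. In the sum over $t$, each $\|d_l\|^2$ receives weight at most $1+\dots+(m-1)$. Hence $\tn{\delta_t}^2\le\frac12m(m-1)D_N^2$.

For SAG and SAGA, we have for $t\ge1$
\[
x_t-z_i^t=d_{t-1}+\mathbf 1\{j_{t-1}\ne i\}\,(x_{t-1}-z_i^{t-1}).
\]
The indicator has mean $1-1/n$ and is independent of the vector it multiplies. Apply the triangle inequality for $\tn{\cdot}$, with the squares also averaged over $i$. Since $\delta_0=0$, we get
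\[
\tn{\delta_t}\le\tn{d_{t-1}}+\sqrt{1-\tfrac1n}\;\tn{\delta_{t-1}}\le D_N+\big(1-\tfrac1{2n}\big)\tn{\delta_t}.
\]
Thus $\tn{\delta_t}\le2nD_N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
By \eqref{eq:lambda}, $\nabla\pi_t(x_{t+1})=-A^T\lambda_{t+1}$. So the optimality condition of \eqref{eq:x} reads
\begin{equation}\label{eq:opt}
A^T\lambda_{t+1}=\nabla f(x_t)+e_t+\eta Qd_t .
\end{equation}
Subtracting two consecutive instances gives, for $t\ge1$,
\begin{equation}\label{eq:difference}
-\rho A^Tr_{t+1}=\big(\nabla f(x_t)-\nabla f(x_{t-1})\big)+(e_t-e_{t-1})+\eta Q(d_t-d_{t-1}).
\end{equation}
In the norm $\tn{\cdot}$, the left side is at least $\rho\sqrt\sigma\,\tn{r_{t+1}}$. The three terms on the right are at most $LD_N$, $2KD_N$ (by Lemma~\ref{lem:gain}) and $2bD_N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
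The $y$-update does not increase $\cL_\rho$, and the $\lambda$-update increases it by exactly $\rho\|r_{t+1}\|^2$. The $x$-update changes it by the change in $f+\pi_t$. Smoothness of $f$, and the exact expansion of the quadratic $\pi_t$ at $x_{t+1}$, give
\begin{align*}
f(x_{t+1})-f(x_t)&\le\langle\nabla f(x_t),d_t\rangle+\tfrac L2\|d_t\|^2,\\
\pi_t(x_{t+1})-\pi_t(x_t)&=-\langle A^T\lambda_{t+1},d_t\rangle-\tfrac\rho2\|Ad_t\|^2 .
\end{align*}
Add these, substitute \eqref{eq:opt}, and use $\eta\|d_t\|_Q^2+\frac\rho2\|Ad_t\|^2\ge\mu\|d_t\|^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
By \eqref{eq:lambda}, for $t\ge1$,
\[
\cL_t-f^*-g^*\ge-\langle\lambda_t,r_t\rangle=\frac{\langle\lambda_t,\lambda_t-\lambda_{t-1}\rangle}{\rho}\ge\frac{\|\lambda_t\|^2-\|\lambda_{t-1}\|^2}{2\rho}.
\]
So every partial sum of $\sum_{t\ge1}(\E\cL_t-f^*-g^*)$ is at least $-\|\lambda_0\|^2/(2\rho)$. This would be impossible if the terms had a negative upper limit.
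\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Sum Lemma~\ref{lem:step} over $t=1,\dots,N$, take expectations and apply Cauchy--Schwarz:
\begin{equation}\label{eq:sum}
\big(\mu-\tfrac L2\big)\tn{d_t}^2-\tn{e_t}\,\tn{d_t}-\rho\tn{r_{t+1}}^2\le\cL_1-\E\cL_{N+1}.
\end{equation}
Since $\tn{d_t}^2=D_N^2-\|d_0\|^2$, Lemmas~\ref{lem:gain} and~\ref{lem:dual} turn this into
\[
\Gamma D_N^2\le\cL_1+\mu\|d_0\|^2-\E\cL_{N+1}.
\]
The left side is nondecreasing in $N$. By Lemma~\ref{lem:lower}, the lower limit of the right side is at most $G$. Hence $D_N^2\le G/\Gamma$ for all $N$.

Next, \eqref{eq:opt} and Fermat's rule for \eqref{eq:y} give
\begin{gather}
A^T\lambda_{t+1}-\nabla f(x_{t+1})=\big(\nabla f(x_t)-\nabla f(x_{t+1})\big)+e_t+\eta Qd_t,\label{eq:resx}\\
B^T\lambda_{t+1}+\rho B^TAd_t=B^T\lambda_t-\rho B^T(Ax_t+By_{t+1}-c)\in\partial g(y_{t+1}).\label{eq:resy}
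\end{gather}
In the norm $\tn{\cdot}$, the first two residuals of Definition~\ref{def} at index $t+1$ are therefore at most $(L+K+b)D_N$ and $\rho\|B^TA\|D_N$. Lemma~\ref{lem:dual} bounds the third. Thus $\sum_{t=1}^N\E S_{t+1}\le\kappa D_N^2\le\kappa G/\Gamma$ for all $N$, which proves $\sum_{t\ge1}\E S_t\le C$. At a uniform index in $\{1,\dots,T\}$, the expected value of $S_t$ is at most $C/T$.

Finally, assume \eqref{eq:choice} and put $a=\eta\phi_{\min}$. Then $L+2K\le a\le b$, $\mu\ge a$ and $\sigma\rho\ge20b^2/a$. Hence $\Gamma\ge a-\frac a2-\frac{9a}{20}>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
Put $s=\sigma\rho$ and $u=5L^2/s$. The definitions in Section 3 of HCL give
\begin{equation}\label{eq:theirs}
\gamma\le\eta\phi_{\min}+\frac s2-\frac L2-\frac{10b^2}s-P,
\qquad
V_1\ge\cL_1+\Big(P+\frac{5b^2}s\Big)\|d_0\|^2,
\end{equation}
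where $P$ depends on their weights as follows.
\begin{itemize}
\item For SVRG, $P=u+h_1$, where $h_m=2u$ and $h_t\ge2h_{t+1}+u$ for $t<m$. Also $\tau\le u$. Hence
\[
P\ge3\cdot2^{m-1}u\ge3\Big(1+\binom m2\Big)u=\frac{15(L^2+K^2)}s .
\]
\item For SAG and SAGA, $P=u+\nu\alpha_2$, with $\nu=(1-1/n)^2\ge1/4$ and $\nu=1$ respectively. The weights satisfy $\alpha_t\ge\frac32\alpha_{t+1}$, and $\tau\le\nu(\alpha_T-u)$. Since $T\ge12+5\ln n$ implies $(3/2)^{T-2}\ge50n^2$,
\[
P\ge u+50n^2\Big(\frac u4+\tau\Big)\ge\frac{15(L^2+K^2)}s+50n^2\tau .
\]
\end{itemize}

Both parts follow from one scalar inequality. Let $X\ge0$ and $0\le R\le D$. Since $A$ is square, $\mu\ge\eta\phi_{\min}+s/2$. So $\mu-L/2$ is at least $\gamma+10b^2/s+P$, and also at least $(s-L)/2$. Averaging these with weights $0.9$ and $0.1$ gives the first line below. The second is the arithmetic--geometric mean inequality, and the third is Cauchy--Schwarz:
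\begin{align*}
\mu-\tfrac L2&\ge0.9\gamma+0.9P+9b^2/s+(s-L)/20,\\
KDR+LR^2/20&\le(K+L/20)DR\le sR^2/20+5(K+L/20)^2D^2/s,\\
(XD+bD+bR)^2&\le1.8X^2D^2+4.5b^2(D^2+R^2).
\end{align*}
With $W=1.8X^2+5(K+L/20)^2$, they combine to give
\begin{multline}\label{eq:scalar}
\big(\mu-\tfrac L2\big)R^2-KDR-\frac{(XD+bD+bR)^2}s\\
\ge0.9\gamma R^2+\Big(0.9P-\frac Ws\Big)D^2-\Big(0.9P+\frac{4.5b^2}s\Big)(D^2-R^2).
\end{multline}

(a) Take $D=R=1$ and $X=L+2K$. The left side of \eqref{eq:scalar} is then $\Gamma$. Moreover,
\begin{equation}\label{eq:W}
W=1.8125L^2+7.7LK+12.2K^2\le13.5(L^2+K^2),
\end{equation}
because $7.7^2<4\cdot11.6875\cdot1.3$. So $W/s\le0.9P$, and $\Gamma\ge0.9\gamma$.

(b) For SAG and SAGA, keep $X=L+2K$. For SVRG, take $X=L+\sqrt2K$; here $\E_te_t=0$, so $\E\langle e_t,e_{t-1}\rangle=0$ and $\tn{e_t-e_{t-1}}\le\sqrt2KD_N$. In both cases \eqref{eq:difference} yields
\begin{equation}\label{eq:refined}
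\rho\sqrt\sigma\,\tn{r_{t+1}}\le XD_N+bD_N+b\tn{d_t}.
\end{equation}

Let $\zeta=(X^2/L^2+4)/5\ge1$. We claim that $0.9P-W/s\ge\zeta\tau$. For SAG and SAGA, this follows from \eqref{eq:W} and $\zeta\le6n^2$. For SVRG, $\zeta\tau\le\zeta u=(X^2+4L^2)/s$ and
\[
W+X^2+4L^2\le6.8125L^2+8.5LK+10.6K^2\le13.5(L^2+K^2),
\]
because $8.5^2<4\cdot6.6875\cdot2.9$. This proves the claim.

Now take $D=D_N$ and $R=\tn{d_t}$ in \eqref{eq:scalar}, so that $D^2-R^2=\|d_0\|^2$. By \eqref{eq:sum}, \eqref{eq:refined} and Lemma~\ref{lem:gain}, its left side is at most $\cL_1-\E\cL_{N+1}$. The claim and \eqref{eq:theirs} then give $\zeta\tau D_N^2\le V_1-\E\cL_{N+1}$. Since $D_N$ is nondecreasing,
\[
\zeta D_N^2\le(V_1-V^*)/\tau\qquad\text{for all }N.
\]

Finally, with $k=K/L$, we have $3\zeta-1-(1+k)^2\ge(k^2-2k+5)/5>0$. Cauchy--Schwarz therefore gives
\[
(L+K+b)^2\le\big(1+(1+k)^2\big)(L^2+b^2)\le\zeta\kappa_1,
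\qquad
\frac{(X+2b)^2}{\sigma\rho^2}\le\zeta\kappa_2 .
\]
Also $\rho^2\|B^TA\|^2\le\zeta\kappa_3$. Take $N=T$ and use \eqref{eq:resx}, \eqref{eq:resy} and \eqref{eq:refined}. The expectations of each quantity in Definition~\ref{def}, summed over the iterates $2,\dots,T+1$, total at most $\max(\kappa_1,\kappa_2,\kappa_3)\,\zeta D_T^2$. By \eqref{eq:count}, this is at most $T\epsilon$.
\end{proof}

\end{document}
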